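# Grokking Sparse Parity: How Width and Weight Decay Set the Plateau

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when a two-layer network groks $k$-sparse parity on $D$ bits, and how long this takes. The network has $m$ fixed random hidden units with a smooth activation, a trainable readout, and one trainable gate per input bit. Gates and readout are trained together by gradient flow on the squared loss, with a single learning rate. The sample size $n$ is proportional to $m$ and lies polynomially between $D^{k-1/2}$ and $D^k$. Let $1-\rho$ be the effective number of degrees of freedom of the readout, per sample. We prove that the training error falls to at most $\rho$ in constant time, while the test accuracy stays at chance until
$$T_*=c_{\sigma,k}\,\frac{D^k}{n\,\rho(1-\rho)}$$
and then jumps to one. The constant is explicit, and width and weight decay enter only through $\rho$. Without weight decay there is a sharp transition at the interpolation threshold: a network of width $0.99n$ learns the parity, and a network of width $1.01n$ stays at chance forever.

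## 1 Introduction

A network groks when it generalizes long after it has fitted its training set (Power et al., 2022). A theory of this effect should say whether a given network will grok, and when.

Gning and Dohmatob (2026) answered both questions for a model in which the label is supplied as an input coordinate of small amplitude $\varepsilon$, next to $d$ noise coordinates. The noise coordinates memorize part of the data, and the remaining residual slowly amplifies the useful one. The plateau has length of order $1/(\varepsilon(1-d/n))$, even without weight decay. Their model is motivated by sparse parity, but it leaves out the search for the relevant bits, and they pose the extension to networks that must discover their features as a next step. In such a network the same neurons memorize and generalize, and no small amplitude is planted to separate the time scales.

We carry out this extension for a two-layer network with trainable input gates.

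**Contributions.**

- *The grokking time of a network that finds its features.* We follow the joint gradient flow from a data-independent initialization through memorization, plateau and generalization. We obtain the plateau length with its leading constant, and the trajectory of the gates (Theorem 1).
- *One law for width and weight decay.* The speed of discovery is proportional to $\rho(1-\rho)$, so it vanishes when the readout memorizes everything and also when it memorizes nothing. This gives the optimal width and the optimal weight decay. The familiar delay of order $1/\lambda$ is a limiting case (Section 4.3).
- *A sharp threshold without weight decay.* The unregularized network groks if $m/n\to\gamma<1$ and never generalizes if $\gamma>1$ (Section 4.4).

## 2 A Setup in Which the Feature Must Be Found

### 2.1 Data Distribution

Fix $k\ge2$. Let $S\subseteq[D]$ be an unknown set of size $k$, and let $B=[D]\setminus S$. Write $\chi_A(x)=\prod_{j\in A}x_j$. The training set consists of $n$ independent copies $(x_i,y_i)$ of
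$$x\sim\mathrm{Unif}\{\pm1\}^D,\qquad y=\chi_S(x).$$

### 2.2 A Gated Two-Layer Network

Draw $v_1,\dots,v_m$ independently and uniformly from $\{\pm1\}^D$, and keep them fixed. The network is
$$f(x)=\sum_{l=1}^m w_l\,\sigma\!\left(\frac{\langle v_l,\,g\odot x\rangle}{\sqrt D}\right),\tag{1}$$
where $\odot$ is the entrywise product. The readout $w\in\mathbb R^m$ and the gates $g\in\mathbb R^D$ are trained.

For $Z\sim\mathcal N(0,1)$ put
$$\mu_\ell=\mathbb E\,\sigma^{(\ell)}(Z),\qquad \nu=\sum_{\ell\ge k}\mu_\ell^2/\ell!\,.$$

**Assumption 1.** The activation $\sigma$ is smooth, each of its derivatives of order at least one is bounded, and $\mu_\ell\ne0$ for $0\le\ell\le2k-2$.

Softplus, GELU, SiLU and tanh satisfy this after a shift by any bias outside a discrete set. Indeed, each $\mu_\ell$ is a nonzero analytic function of the bias.

### 2.3 Optimization Objective and Progress Metrics

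Let
$$L_{\rm tr}=\frac1n\sum_i(f(x_i)-y_i)^2,\qquad L_{\rm te}=\mathbb E(f(x)-y)^2 .$$
Let $\mathcal A_{\rm tr}$ and $\mathcal A_{\rm te}$ be the empirical and population probabilities that $yf(x)>0$. In both cases $1-\mathcal A\le L$. For a weight decay $\lambda\ge0$ on the readout, training is
$$R=\tfrac12L_{\rm tr}+\tfrac\lambda2\|w\|^2,\qquad \dot w=-\nabla_wR,\qquad \dot g=-\nabla_gR,\qquad w(0)=0,\quad g(0)=\mathbf 1.\tag{2}$$
The flow exists for all time, because $\int(\|\dot w\|^2+\|\dot g\|^2)\,dt\le R(0)=1/2$.

## 3 High-Level Overview of the Dynamics

This section gives intuition only. The proofs are in Appendix B.

### 3.1 Equations of Motion

Let $Y=(y_i)_i/\sqrt n$. Let $F_g$ be the $n\times m$ matrix of hidden activations divided by $\sqrt n$, and let $r=Y-F_gw$. Then (2) reads
$$\dot w=F_g^\top r-\lambda w,\qquad \dot g_j=r^\top(\partial_jF_g)\,w.$$
Expand each neuron in parities of the input. The low-degree terms occupy only $o(n)$ directions. The high-degree terms form a matrix $H$ whose spectrum resembles that of a matrix with independent entries. The target parity contributes a term of rank one:
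$$F_g\approx(\text{low rank})+H+\beta\,Yq^\top,\qquad q=\frac{(\chi_S(v_l))_l}{\sqrt m},\qquad \beta\approx\mu_k\sqrt{\frac m{D^k}}\,\prod_{j\in S}g_j.$$
The network therefore generates its own nuisance features and its own weak core feature.

### 3.2 Qualitative Insights

The readout relaxes in constant time. It leaves a residual with $Y^\top r\approx\rho$, where
$$1-\rho\approx\tfrac1n\operatorname{tr}\,H(H^\top H+\lambda I)^{-1}H^\top .$$
We call $1-\rho$ the *memorized fraction*. Minimizing over $w$ gives
$$\min_wR\approx\frac{\rho}{2(1+\theta)},\qquad \theta=\frac{(1-\rho)\mu_k^2}{\nu}\,\frac n{D^k}\prod_{j\in S}g_j^2 .$$
The relevant gates should then obey
$$\frac{d}{dt}g_j^2\approx\frac{2\rho\,\theta}{(1+\theta)^2}.\tag{3}$$
While $\theta$ is small, the solution of (3) heads for a blow-up in finite time. That time is the grokking time.

The rate in (3) has two factors. The factor $\rho$ is the residual available for backpropagation. The factor $1-\rho$ inside $\theta$ appears because a gate can only amplify the trace of the parity that the readout has already picked up by fitting the labels.

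## 4 Main Results

### 4.1 Preliminaries

Fix $k$, $\sigma$, $\alpha\in(0,1/2)$, $\gamma>0$ and $\lambda\ge0$, with $(\gamma,\lambda)\ne(1,0)$. We take the limit
$$D\to\infty,\qquad \varepsilon:=\frac n{D^k}=D^{-\alpha+o(1)},\qquad \frac mn\to\gamma.\tag{4}$$
Define $\rho\in[0,1)$ as the larger root of
$$(1-\rho)(\lambda+\nu\rho)=\gamma\nu\rho.\tag{5}$$
For $\lambda=0$ this gives $\rho=(1-\gamma)_+$. For $\lambda>0$ we always have $\rho>0$. When $\rho>0$, set
$$\boxed{\;T_*=\frac{\nu}{2(k-1)\mu_k^2}\cdot\frac{1}{\varepsilon\,\rho(1-\rho)}\;}\tag{6}$$

| Regime | $\rho$ | Outcome |
|---|---|---|
| $\lambda=0$, $\gamma<1$ | $1-\gamma$ | Groks at $T_*\propto 1/(\gamma(1-\gamma))$ |
| $\lambda=0$, $\gamma>1$ | $0$ | Interpolates and stays at chance forever |
| $\lambda$ small, $\gamma=1$ | $\approx\sqrt{\lambda/\nu}$ | Groks at $T_*\propto\lambda^{-1/2}$ |
| $\lambda$ small, $\gamma>1$ | $\approx\lambda/(\nu(\gamma-1))$ | Groks at $T_*\propto(\gamma-1)/\lambda$ |
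| $\lambda$ large | $\approx1-\gamma\nu/\lambda$ | Generalizes at $T_*\propto\lambda/\gamma$ |

*Table 1: Phase diagram. Limits in $\lambda$ are taken after (4).*

### 4.2 Delayed Generalization

**Theorem 1.** *Under Assumption 1 and (4), there is $c>0$ such that, for every fixed $\zeta\in(0,1)$, the following hold with probability tending to one. All $o(1)$ terms are uniform in $t$.*

**(A) Early fitting.** *For all $t\ge0$, $\;L_{\rm tr}(t)\le\rho+e^{-ct}+o(1)$.*

**(B) Plateau.** *Suppose $\rho>0$. For $t\le(1-\zeta)T_*$ we have $L_{\rm te}(t)\ge1-o(1)$ and*
$$g_j(t)=(1-t/T_*)^{-1/(2k-2)}+o(1)\quad(j\in S),\qquad \|g_B(t)-\mathbf 1\|=o(1).$$
*For $\log^2D\le t\le(1-\zeta)T_*$ we have $\mathcal A_{\rm te}(t)=\frac12+o(1)$.*

**(C) Generalization.** *Suppose $\rho>0$. For $(1+\zeta)T_*\le t\le D^cT_*$,*
$$1-\mathcal A_{\rm te}(t)\le L_{\rm te}(t)\le D^{o(1)}\varepsilon^{(k-1)/(k+1)}\longrightarrow0.$$
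*If $\lambda>0$ and $\sigma$ is bounded and monotone, then $\mathcal A_{\rm te}(t)=1-o(1)$ for all $t\ge(1+\zeta)T_*$.*

**(D) Failure.** *Suppose $\rho=0$, that is, $\lambda=0$ and $\gamma>1$. For all $t\ge0$ we have $L_{\rm tr}(t)\le e^{-ct}$, $L_{\rm te}(t)\ge1-o(1)$ and $\|g(t)-\mathbf 1\|=o(1)$. For all $t\ge\log^2D$ we have $\mathcal A_{\rm te}(t)=\frac12+o(1)$.*

More precise statements about the trajectory appear in Appendix A.

**Sketch of proof.** At the start of the plateau, the useful part of the gate gradient has size $\varepsilon$. The derivative of $F_g$ has operator norm much larger than one, and the same data are reused throughout training. Three observations isolate the useful part.

1. The matrix $H$ is built from the irrelevant bits only, so it is independent of $Y$ and $q$.
2. The readout and the residual are both nearly orthogonal to the large low-degree directions. Those directions therefore enter the gradient through a product of two small errors.
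3. An energy inequality controls the lag of the readout behind its optimum. This is why no second learning rate is needed.

### 4.3 What Sets the Plateau Length?

Write $n_{\rm mem}=(1-\rho)n$. Then (6) becomes
$$T_*=\frac{\nu D^k}{2(k-1)\mu_k^2}\left(\frac1{n_{\rm mem}}+\frac1{n-n_{\rm mem}}\right).$$

**Width and weight decay are interchangeable.** At a given sample size, two networks with the same memorized fraction grok at the same time to leading order. One may be narrow and unregularized, and the other wide and regularized.

**The plateau is shortest at half memorization.** The root $\rho$ increases with $\lambda$, and $T_*$ is smallest at $\rho=1/2$. By (5), the best weight decay at a given width is
$$\lambda_{\rm opt}=\nu\,(\gamma-\tfrac12)_+ .$$
For $m\le n/2$, any weight decay lengthens the plateau. Without weight decay, the best width is $m=n/2$.

**Comparison with the planted model.** The factor $1/(\varepsilon\rho)$ is the time scale of Gning and Dohmatob (2026), with their free amplitude now equal to $n/D^k$. The factor $1/(1-\rho)$ is new. In the planted model memorization only slows the core feature down, whereas here it also supplies the signal that moves the gates.

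### 4.4 Grokking Without Weight Decay

For $\lambda=0$ the critical sample size equals the width. As $n/m$ decreases to one, the plateau diverges like $1/(n-m)$. Below that value the network never generalizes. Close to the threshold, the early fit becomes perfect.

**Corollary 2.** *Let $\lambda=0$ and let $n$ be as in (4). There are widths $m<n$ with $m/n\to1$ for which the following holds with probability tending to one, where $T_*$ is computed with $\rho=1-m/n$. From time $\log^2D$ on, the training loss is $o(1)$. The test accuracy is $\frac12+o(1)$ from that time until $(1-o(1))T_*$, and the test loss is $o(1)$ at time $(1+o(1))T_*$.*

*Proof.* Apply Theorem 1 with $\gamma=1-1/p$ and $\zeta=1/p$, and let $p=p(D)$ tend to infinity slowly enough. ∎

## 5 Related Work

**Solvable models.** Besides Gning and Dohmatob (2026), delays have been computed for linear estimators by Levi et al. (2024) and for ridge regression by Xu, Vardi and Safran (2026). The features in these models are given in advance.

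**Grokking with feature learning.** Xu et al. (2024) prove delayed generalization on XOR cluster data. Lyu et al. (2024), Boursier et al. (2025) and Kim (2026) analyze slow phases driven by weight decay. Kumar et al. (2024) propose a lazy-to-rich mechanism that needs no weight decay, and leave a sharp description of the sample size and training time open. Montanari and Wang (2026) prove a spectral transition of the Hessian and connect it heuristically to grokking. We know of no earlier proof of an asymptotically exact grokking time for sparse parity.

The closest account of the mechanism is that of Tian (2025), who computes the gradient backpropagated from a ridge readout and observes that memorization supplies the signal for feature learning. Pracher et al. (2026) study feature learning driven by the residual that weight decay sustains.

**Learning parities and gates.** Barak et al. (2022) identified hidden progress on sparse parity, and Merrill et al. (2023) studied grokking on it empirically. Ruan et al. (2025) analyze the population landscape of kernel regression with input gates. Zhu et al. (2025) reweight inputs using derivatives of a kernel fit, and learn parities from $D^{k-1+\delta}$ fresh samples per round, for any $\delta>0$. This is fewer samples than we use. Our subject is the course of plain gradient flow on one fixed sample.

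**Techniques.** Eliminating a linear readout is the variable projection method of Golub and Pereyra (1973). Treating the high-degree part of random features as noise goes back to Ghorbani et al. (2021) and Mei et al. (2022). Hu et al. (2024) give the static theory for width proportional to sample size. Parts (i) and (iv) of our Lemma 3 are in the spirit of those works, and we prove the versions we need.

## 6 Concluding Remarks

For the network (1), the memorized fraction decides whether grokking occurs, and it accounts for the whole dependence of the plateau length on width and weight decay. Weight decay matters because it prevents the readout from fitting everything. A width below the sample size has the same effect.

**Limitations and future directions.** The hidden weights $v_l$ are fixed, and the activation is smooth, so ReLU itself is not covered. The proof needs $n\gg D^{k-1/2}$, which we do not expect to be optimal. It excludes the critical point $(\gamma,\lambda)=(1,0)$. Outside the last case of Theorem 1(C), we prove that generalization persists up to time $D^cT_*$ and make no claim beyond it. The results are asymptotic, concern continuous time, and are not accompanied by experiments.

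## References

- Z. Bai, W. Zhou (2008). Large sample covariance matrices without independence structures in columns. *Statistica Sinica* 18.
- B. Barak, B. Edelman, S. Goel, S. Kakade, E. Malach, C. Zhang (2022). Hidden progress in deep learning. *NeurIPS*.
- E. Boursier, S. Pesme, R.-A. Dragomir (2025). A theoretical framework for grokking. arXiv:2505.20172.
- B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari (2021). Linearized two-layers neural networks in high dimension. *Ann. Statist.* 49.
- B. M. Gning, E. Dohmatob (2026). Statistical vignettes on the grokking phenomenon. arXiv:2610.18811.
- G. Golub, V. Pereyra (1973). The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate. *SIAM J. Numer. Anal.* 10.
- H. Hu, Y. M. Lu, T. Misiakiewicz (2024). Asymptotics of random feature regression beyond the linear scaling regime. arXiv:2403.08160.
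- T. Kim (2026). Grokking on interpolation fibers. arXiv:2612.44264.
- T. Kumar, B. Bordelon, S. Gershman, C. Pehlevan (2024). Grokking as the transition from lazy to rich training dynamics. *ICLR*.
- N. Levi, A. Beck, Y. Bar-Sinai (2024). Grokking in linear estimators. *ICLR*.
- K. Lyu, J. Jin, Z. Li, S. Du, J. Lee, W. Hu (2024). Dichotomy of early and late phase implicit biases can provably induce grokking. *ICLR*.
- S. Mei, T. Misiakiewicz, A. Montanari (2022). Generalization error of random feature and kernel methods. *Appl. Comput. Harmon. Anal.* 59.
- W. Merrill, N. Tsilivis, A. Shukla (2023). A tale of two circuits. arXiv:2303.11873.
- A. Montanari, Z. Wang (2026). Phase transitions for feature learning in neural networks. arXiv:2602.01434.
- R. O'Donnell (2014). *Analysis of Boolean Functions*. Cambridge University Press.
- R. I. Oliveira (2010). Sums of random Hermitian matrices and an inequality by Rudelson. *Electron. Commun. Probab.* 15.
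- A. Power, Y. Burda, H. Edwards, I. Babuschkin, V. Misra (2022). Grokking. arXiv:2201.02177.
- L. Pracher, P. de Jong, O. Lieshaus, A. Jeffares, S. Rulands (2026). A spectral theory of grokking. arXiv:2609.26679.
- F. Ruan, K. Liu, M. Jordan (2025). A compositional kernel model for feature learning. arXiv:2509.14158.
- M. Rudelson, R. Vershynin (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* 18.
- Y. Tian (2025). Provable scaling laws of feature emergence from learning dynamics of grokking. arXiv:2509.21519.
- J. Tropp (2015). Convex recovery of a structured signal from independent random linear measurements. In *Sampling Theory, a Renaissance*.
- M. Xu, G. Vardi, I. Safran (2026). To grok grokking. arXiv:2601.19791.
- Z. Xu, Y. Wang, S. Frei, G. Vardi, W. Hu (2024). Benign overfitting and grokking in ReLU networks for XOR cluster data. *ICLR*.
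- P. Yaskov (2016). A short proof of the Marchenko–Pastur theorem. *C. R. Math.* 354.
- L. Zhu, D. Davis, D. Drusvyatskiy, M. Fazel (2025). Iteratively reweighted kernel machines efficiently learn sparse functions. arXiv:2505.08277.

## Appendix A. Detailed Statements on the Early and Late Dynamics

Constants $c,C$ depend only on the fixed parameters. The notations $a\lesssim b$ and $a=\tilde O(b)$ mean that the norm of $a$ is at most $(\log D)^Cb$. The symbols $O$ and $\asymp$ hide constants only. All statements hold on an event of probability tending to one. Replacing $(\sigma,w)$ by $(-\sigma,-w)$ if necessary, we assume $\mu_k>0$.

For a small constant $c_0>0$, put
$$t_0=\log^2D,\qquad \delta=\sqrt{D^{k-1}/n},\qquad \eta=D^{-1/2}/\varepsilon,\qquad \kappa=D^{3c_0}\eta+\varepsilon^{1/(2k)}.$$
Since $\alpha<1/2$, the number $\eta$ is polynomially small. We have
$$\delta=\eta\sqrt\varepsilon,\qquad \max(D/n,\;n^{-1/2})\le\delta^2\le D^{-1/2}.\tag{7}$$
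Write $s=\max_{j\in S}g_j$ and define the convex set
$$\mathcal G=\Big\{g:\ \|g_B-\mathbf 1\|\le D^{-c_0},\ \ \min_{j\in S}g_j\ge\tfrac12\max(1,s),\ \ s\le D^{c_0}\varepsilon^{-1/(k+1)}\Big\}.$$
Fix $c_0$ so small that
$$\kappa\le D^{-2c_0},\qquad\text{and on }\mathcal G,\quad s^k\le\varepsilon^{-1},\quad s^{k+2}\le\varepsilon^{-3/2}.\tag{8}$$

**Proposition A.1 (Fast phase).** *For $t\le t_0$ we have $\|g-\mathbf 1\|\lesssim\sqrt\varepsilon$ and $\|w\|\lesssim1$. If $\rho=0$, these bounds and $2R\le e^{-ct}$ hold for all $t$, and the parameters move by less than any power of $1/D$ after time $t_0/2$.*

**Proposition A.2 (Slow phase).** *Suppose $\rho>0$, and put $\theta_0=(1-\rho)\mu_k^2\varepsilon/\nu$. For $t_0\le t\le D^{c_0}T_*$ we have $g\in\mathcal G$ and $\|g_B-\mathbf 1\|\lesssim\kappa$. There is an increasing function $\Gamma(t)\ge1$ such that, uniformly on this interval,*
$$g_j^2=(1+o(1))\Gamma\quad(j\in S),\qquad 2R=\frac{\rho}{1+\theta_0\Gamma^k}+o(1),$$
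$$t-t_0=(1+o(1))\left[T_*(1-\Gamma^{1-k})+\frac{\Gamma-1}{\rho}+\frac{\theta_0(\Gamma^{k+1}-1)}{2\rho(k+1)}\right].\tag{9}$$

## Appendix B. Proofs of the Main Results

### B.1 Cited Tools

**(T1)** (Oliveira, 2010, Lemma 1.) Let $u_1,\dots,u_N$ be iid vectors with $\|u_i\|\le b$ and $\mathbb E\,u_iu_i^\top=\Omega$. For $\tau\ge\log(2N)$, with probability at least $1-e^{-\tau}$,
$$\Big\|\sum_i u_iu_i^\top-N\Omega\Big\|\le C\big(b\sqrt{\tau N\|\Omega\|}+\tau b^2\big).$$

**(T2)** (Hanson–Wright; Rudelson and Vershynin, 2013.) For a uniform sign vector $u$, with probability at least $1-2e^{-\tau}$,
$$|u^\top Qu-\operatorname{tr}Q|\le C(\sqrt\tau\|Q\|_F+\tau\|Q\|).$$

**(T3)** (Hypercontractivity; O'Donnell, 2014, Chapter 9.) A polynomial $f$ of degree at most $L$ on the cube satisfies $\|f\|_p\le(p-1)^{L/2}\|f\|_2$ for $p\ge2$.

**(T4)** (Bai and Zhou, 2008; Yaskov, 2016.) Suppose random vectors $u\in\mathbb R^m$ satisfy $(u^\top Qu-\operatorname{tr}Q)/m\to0$ in probability for every sequence of matrices $Q$ of bounded norm. If $m/n\to\gamma$, the spectral distribution of the sample covariance of $n$ independent copies converges to the Marchenko–Pastur law of ratio $\gamma$.

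**(T5)** (Mendelson's small-ball bound; Tropp, 2015, Proposition 5.1.) Let $u_1,\dots,u_N$ be iid, and suppose $\Pr(|\langle u_1,z\rangle|\ge1/2)\ge p$ for all $z$ in a set $\mathcal Z$. With probability at least $1-e^{-\tau^2/2}$,
$$\inf_{z\in\mathcal Z}\Big(\sum_i\langle u_i,z\rangle^2\Big)^{1/2}\ge\frac{p\sqrt N-\tau}4-2\,\mathbb E\sup_{z\in\mathcal Z}\Big\langle N^{-1/2}\sum_i\pm u_i,\,z\Big\rangle,$$
where the signs are independent and uniform.

### B.2 Decomposition of the Feature Matrix

Let $X$ and $V$ have rows $x_i$ and $v_l$. For a function $\phi$ on the cube, with Fourier coefficients $\hat\phi(A)$, define a matrix and an operator from $\mathbb R^m$ to $L^2$ of the cube:
$$M[\phi]=n^{-1/2}\big(\phi(x_i\odot v_l)\big)_{i,l},\qquad \bar M[\phi]\,w=\sum_lw_l\,\phi(\,\cdot\odot v_l).$$
With $\phi_g(z)=\sigma(\langle g,z\rangle/\sqrt D)$ we have $F_g=M[\phi_g]$ and $f=\bar M[\phi_g]w$. Put
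$$\psi_A=\frac{(\chi_A(x_i))_i}{\sqrt n},\qquad \xi_A=\frac{(\chi_A(v_l))_l}{\sqrt m},\qquad \beta_A=\sqrt m\,\hat\phi_g(A).$$
Then $F_g=\sum_A\beta_A\psi_A\xi_A^\top$ and $\hat f(A)=\beta_A\,\xi_A^\top w$. We have $Y=\psi_S$, and we write $q=\xi_S$ and $\beta=\beta_S$.

Let
$$\mathcal L=\{A:\ |A\cap B|\le k-1,\ S\not\subseteq A\}.$$
It has $O(D^{k-1})$ elements, each of size at most $2k-2$. Let $\Psi$ and $\Xi$ have columns $\psi_A$ and $\xi_A$ for $A\in\mathcal L$, and let $\Lambda=\operatorname{diag}(\beta_A)_{A\in\mathcal L}$.

Let $h_g$ be the part of $\phi_g$ on the sets $A\subseteq B$ with $|A|\ge k$. Let $\pi_g$ be the part on all other sets outside $\mathcal L\cup\{S\}$. Such a set either strictly contains $S$, or meets $S$ and has at least $k$ elements in $B$. With $H_g=M[h_g]$ and $E_g=M[\pi_g]$,
$$F_g=\Psi\Lambda\Xi^\top+\beta\,Yq^\top+H_g+E_g.\tag{10}$$
Write $h=h_{\mathbf 1}$ and $H=H_{\mathbf 1}$. For fixed $g$, the matrix $H_g$ depends only on the columns $X_B,V_B$.

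By (T1), $\|V\|\le2\sqrt m$ and $\|X\|\le2\sqrt n$, and
$$\text{the Gram matrices of }[\Psi,Y]\text{ and }[\Xi,q]\text{ equal }I+\tilde O(\delta).\tag{11}$$

Let $g_A^{-1}$ be the vector with entries $1/g_j$ on $A$ and zero elsewhere.

**Lemma 1 (Fourier coefficients).** *The following hold uniformly on $\mathcal G$.*

*(i) If $U\subseteq A$ is nonempty and of bounded size, then $\hat\phi_g(A)$ and its first two derivatives along unit vectors are $O\big(\prod_{j\in U}(g_j/\sqrt D)\big)$.*

*(ii) If $A\in\mathcal L\cup\{S\}$, then*
$$\hat\phi_g(A)=(\mu_{|A|}+o(1))\prod_{j\in A}\frac{g_j}{\sqrt D},\qquad \nabla\beta_A=\beta_A\big(g_A^{-1}+O(D^{-1/2})\big).$$

*Proof.* Apply the fundamental theorem of calculus in each coordinate of $U$. This gives
$$\hat\phi_g(A)=\Big(\prod_{j\in U}\frac{g_j}{\sqrt D}\Big)\;\mathbb E\Big[\chi_{A\setminus U}(z)\,\sigma^{(|U|)}\big(\langle g,z\rangle/\sqrt D\big)\Big],$$
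where the $z_j$ are independent, uniform on $[-1,1]$ for $j\in U$, and uniform signs otherwise. Part (i) follows because $g_j\ge1/2$.

For (ii), take $U=A$. The expectation tends to $\mu_{|A|}\ne0$ by the central limit theorem. Its derivative in $g_j$ is $O(g_j/D)$ because $z_j$ is centered. Its gradient therefore has norm $O(D^{-1/2})$. ∎

In particular $\beta\asymp\sqrt\varepsilon\,s^k$. By (7) and (8),
$$c\sqrt\varepsilon\le\beta\le C/\sqrt\varepsilon,\qquad \beta\delta=O(\eta),\qquad (s+\beta)D^{-1/2}=O(\delta).\tag{12}$$

**Lemma 2 (Norms).** *Uniformly over $g\in\mathcal G$ and unit vectors $p$,*
$$\|H\|+\|\partial_pH_g\|\lesssim1,\qquad \|H_g-H\|\lesssim D^{-c_0},\qquad \|E_g\|+\|\partial_pE_g\|\lesssim(s+\beta)D^{-1/2}.$$
*The same bounds hold with $\bar M$ in place of $M$. Moreover, $\|\partial_pH_g\|_F\lesssim\sqrt{n/D}$ and $\|H_g-H\|_F\lesssim\delta\sqrt n$.*

*Proof.* Fix a function $\phi$ and a number $b\ge\|\phi\|_2$. The columns of $\bar M[\phi]$ are iid, have norm $\|\phi\|_2$, and have a second moment of norm $\|\hat\phi\|_\infty^2$. Given $V$, the rows of $M[\phi]$ are iid with second moment $\bar M[\phi]^*\bar M[\phi]/n$.

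Apply (T1) to the columns, and then to the rows after replacing any row of norm above $b$ by zero. Outside an event of probability $2e^{-\tau}$, whenever all rows have norm at most $b$,
$$\|\bar M[\phi]\|+\|M[\phi]\|\le C\big(\sqrt m\,\|\hat\phi\|_\infty+\sqrt\tau\,b\big).\tag{13}$$
The same argument applies with any $O(n)$ numbers of rows and columns.

Suppose a function is bounded by $b(1+|\langle p',z\rangle|)$ with $\|p'\|\le1$. Since $\|V\|\le2\sqrt m$, its rows have norm $O(b)$. By (11), this remains true after deleting Fourier modes in $\mathcal L\cup\{S\}$. The functions $h_g$ and $\pi_g$ arise by such deletions from $\mathbb E_{z_S}\phi_g$ and $\phi_g-\mathbb E_{z_S}\phi_g$.

Differentiating these two functions gives the column $b$ of the table below. Lemma 1(i) gives the Fourier term of (13). Here $j\in S$, and logarithmic factors are omitted.

| Function | Range | $b$ | Fourier term | $\tau$ |
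|---|---|---|---|---|
| $h$ | | $1$ | $\sqrt\varepsilon$ | $1$ |
| $h_g-h$ | $g_B=\mathbf 1$ | $sD^{-1/2}$ | $\sqrt\varepsilon$ | $1$ |
| $\partial_ph_g$ | all $g,p$ | $D^{-1/2}$ | $\sqrt\varepsilon$ | $D$ |
| $\pi_g,\ \partial_j\pi_g$ | $g_B=\mathbf 1$ | $sD^{-1/2}$ | $(s+\beta)D^{-1/2}$ | $1$ |
| $\partial_p\pi_g,\ \partial_p\partial_j\pi_g$ | all $g$; $p_S=0$ | $s/D$ | $(s+\beta)D^{-1/2}$ | $D$ |

Each family is Lipschitz in its parameters, in the sup norm, with a constant polynomial in $D$. The stated $\tau$ pays for a union bound over a net of mesh $D^{-C}$, so (13) holds uniformly over each line.

Integrating from $(g_S,\mathbf 1)$ to $g$, along a segment of length at most $D^{-c_0}$, gives the operator bounds. The row bound in the third line gives the first Frobenius bound. Integrating it from $\mathbf 1$ to $g$ and using (12) gives the second. ∎

### B.3 The Spectrum of the Memorizing Part

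Let $\mathbf h(x)=(h(x\odot v_l))_{l\le m}$ and $\Sigma=\mathbb E_x\,\mathbf h\mathbf h^\top$.

**Lemma 3.**

*(i) $\|\Sigma-\nu I\|=o(1)$.*

*(ii) Every $f$ in the span of the entries of $\mathbf h$ and of the $\chi_A$, $A\in\mathcal L\cup\{S\}$, satisfies $\|f\|_4\le C\|f\|_2$.*

*(iii) $\operatorname{Var}_x(\mathbf h^\top Q\mathbf h)\lesssim\|Q\|^2m^2/D$ for every $Q$.*

*(iv) The spectral distribution of $H^\top H/\nu$ converges to the Marchenko–Pastur law of ratio $\gamma$.*

*(v) Let $F$ be $H$ or any $F_g$ with $g\in\mathcal G$. If $\gamma<1$ then $F^\top F\succeq cI$. If $\gamma>1$ then $FF^\top\succeq cI$.*

*Proof.* Put $L=5k$. Lemma 1(i) gives $\|\hat h\|_\infty=O(D^{-k/2})$, and $\hat h(A)=O(D^{-L/2})$ for $|A|>L$.

(i) By Lemma 1(ii), the diagonal entries equal
$$\|h\|_2^2\longrightarrow\mathbb E\,\sigma(Z)^2-\sum_{\ell<k}\mu_\ell^2/\ell!=\nu .$$
The other entries are $h^\star(v_l\odot v_{l'})$, where $h^\star=\sum_A\hat h(A)^2\chi_A$ and $\|h^\star\|_2=O(D^{-k/2})$. Apply (T3) to the part of degree at most $L$, and Chebyshev's inequality to the rest. A union bound shows that all off-diagonal entries are $\tilde O(D^{-k/2})$. Call this event $\mathcal O$.

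The off-diagonal part of $\Sigma$ equals $4\,\mathbb E_I\Sigma_{I\times I^c}$, where $I$ is a uniform subset of $[m]$. For fixed $I$, the matrix $\Sigma_{I\times I^c}/\sqrt n$ has the form $M[h^\star]$, built from two independent samples. Its entries are always bounded, so (13) with $\tau=\log^2D$ gives
$$\mathbb E\big[\mathbf 1_{\mathcal O}\|\Sigma_{I\times I^c}\|\big]\lesssim\sqrt n\,\big(\sqrt m\,D^{-k}+D^{-k/2}\big)\lesssim\sqrt\varepsilon.$$
Markov's inequality proves (i).

(ii) The part of $f$ of degree at most $L$ is handled by (T3). The rest is $\sum_lw_lh^{>L}(x\odot v_l)$. Here $\|w\|\le C\|f\|_2$, by (i) and because $h$ has no modes in $\mathcal L\cup\{S\}$. Also $\|h^{>L}\|_6\le C$, by (T3) and the linear growth of $\sigma$.

Expand the fourth moment, with coefficients
$$N_{l_1l_2l_3l_4}=\mathbb E_x\prod_{i\le4}h^{>L}(x\odot v_{l_i}).$$
The terms in which every index is repeated contribute at most $C\|w\|^4$. Suppose $l_1$ appears only once, and let $\varphi$ be the product of the other three factors. Then
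$$\mathbb E_{v_{l_1}}N_{l_1l_2l_3l_4}^2=\sum_{|A|>L}\hat h(A)^2\hat\varphi(A)^2\le CD^{-L}.$$
The sum of squares of all such coefficients has mean $O(m^4D^{-L})=o(1)$. By Cauchy–Schwarz these terms contribute $o(\|w\|^4)$, simultaneously for all $w$.

(iii) Let $e_\ell$ be the elementary symmetric polynomials of $z_B$. They satisfy
$$(\ell+1)e_{\ell+1}=e_1e_\ell-(|B|-\ell+1)e_{\ell-1}.$$
Hence, for $\ell<k$, the function $D^{-\ell/2}e_\ell$ is a polynomial in $e_1/\sqrt D$ with bounded coefficients. It follows that $h(z)=\tilde\sigma(e_1/\sqrt D)$, where $\tilde\sigma,\tilde\sigma',\tilde\sigma''$ are bounded by $C(1+|\cdot|)^k$.

Put $Z_l=\langle x_B,v_{l,B}\rangle/\sqrt D$ and $Z_*=\max_l(1+|Z_l|)^k$. Flipping a bit $j\in B$ changes $\mathbf h$ by
$$-2D^{-1/2}x_j\operatorname{diag}(\tilde\sigma'(Z_l))\,V_{\cdot j}$$
plus a vector with entries $O(Z_*/D)$.

It suffices to treat $Q\succeq0$. By convexity, the flip lowers $\mathbf h^\top Q\mathbf h$ by at most twice the absolute inner product of $Q\mathbf h$ with this change. The squares of these bounds sum to at most
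$$C\|Q\mathbf h\|^2Z_*^2\,(\|V\|^2+m)/D\le C\|Q\|^2Z_*^4\,m^2/D .$$
Since $\mathbb E_xZ_*^4\lesssim1$, the Efron–Stein inequality gives (iii).

(iv) This follows from (i), (iii) and (T4), conditionally on $V$.

(v) Let $\gamma<1$. Given $V$, the vector
$$u(x)=\big((\chi_A(x))_{A\in\mathcal L\cup\{S\}},\ \Sigma^{-1/2}\mathbf h(x)\big)$$
is isotropic in dimension $m+o(n)$. Form the matrix with rows $u(x_i)/\sqrt n$. Let $W_1$ be its first $\lfloor(1+\gamma)n/2\rfloor$ rows and $W_2$ the rest.

Apply (T4) to the last $m$ columns of $W_1$, whose aspect ratio tends to $2\gamma/(1+\gamma)<1$. By the min–max principle, there is $c'>0$ such that the right singular vectors of $W_1$ with singular value below $c'$ span a space $\mathcal N$ of dimension $o(n)$.

A unit vector $z$ at distance at least $\iota$ from $\mathcal N$ has $\|W_1z\|\ge c'\iota$. To the remaining unit vectors apply (T5) with the rows of $W_2$, which are independent of $\mathcal N$. Part (ii) and the Paley–Zygmund inequality give $p\ge c$. By isotropy, the expected supremum in (T5) is at most $\sqrt{\dim\mathcal N}+C\iota\sqrt n$. For a small constant $\iota$, all these vectors therefore satisfy $\|W_2z\|\ge c$.

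Thus $[\Psi,Y,H]$ has least singular value at least $c$. If $\Pi$ projects onto the orthogonal complement of the columns of $[\Psi,Y]$, then $\|\Pi Hw\|\ge c\|w\|$ for all $w$. By (10) and Lemma 2, $\|\Pi F_g-\Pi H\|=o(1)$. This proves the case $\gamma<1$. For $\gamma>1$, exchange the roles of $X$ and $V$. ∎

Put $K=H^\top H+\lambda I$. If $\rho>0$, then $K\succeq cI$, and we define
$$G_n=\tfrac1m\operatorname{tr}K^{-1},\qquad \rho_n=1-\tfrac1n\operatorname{tr}(HK^{-1}H^\top)=1-\tfrac mn(1-\lambda G_n).$$
By (iv) these converge to limits $G$ and $\rho'\ge0$. The Marchenko–Pastur equation reads $G(\lambda+\nu\rho')=1$, which gives $1-\rho'=\gamma\nu\rho'G$. So $\rho'$ solves (5). If $\lambda>0$ the two roots of (5) have opposite signs, and if $\lambda=0$ then $\rho'=1-\gamma$. In both cases $\rho'=\rho$, and
$$\rho_n\to\rho,\qquad \rho_nG_n\to\frac{1-\rho}{\gamma\nu}.\tag{14}$$

### B.4 The Gate Gradient

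Let $w_1=K^+H^\top Y$ and, if $\rho>0$, let $w_2=K^{-1}q$. Let $\mathcal W$ consist of these vectors and of $e^{-tK}H^\top Y$ for $0\le t\le t_0$. Put $\omega=1/(1+\beta)$.

We call $(w^\circ,r^\circ)$ a *reference pair* if $w^\circ$ is a linear combination or integral of elements of $\mathcal W$, if $r^\circ$ is one of elements of $\{Y\}\cup H\mathcal W$, and if the coefficients have total absolute value $\tilde O(\omega)$.

**Lemma 4.** *Uniformly over $g\in\mathcal G$, unit vectors $p$ and reference pairs, and for $N\in\{H_g-H,\ \partial_pH_g\}$,*
$$\|\Xi^\top w^\circ\|+\|\Psi^\top r^\circ\|+\|Nw^\circ\|+\|N^\top r^\circ\|\lesssim\delta\omega,\qquad |r^{\circ\top}(\partial_pH_g)w^\circ|\lesssim\omega^2D^{-1/2}.$$
*If $\rho>0$, then up to errors $\tilde O(\delta^2)$,*
$$q^\top w_1=Y^\top Hw_2=0,\qquad q^\top w_2=G_n,\qquad Y^\top(Y-Hw_1)=\rho_n.\tag{15}$$

*Proof.* By linearity it suffices to treat the generating vectors, with $\omega$ replaced by $1$. Each has the form $Qu$, where $u\in\{Y,q\}$, $\|Q\|\lesssim1$, and $Q$ depends only on $X_B,V_B$.

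For $A\in\mathcal L$, choose $j\in S\setminus A$ and condition on everything except the $j$-th columns of $X$ and $V$. Then $Q$, $\psi_A$ and $\xi_A$ are fixed, while $u$ is a normalized uniform sign vector. By Hoeffding's inequality, the inner product of $Qu$ with $\psi_A$ or $\xi_A$ is $\tilde O(n^{-1/2})$. Summing squares over $\mathcal L$, and using a net in $t$, bounds the first two terms.

Next condition on $X_B,V_B$. Then $\sqrt n\,Y$ and $\sqrt m\,q$ are independent uniform sign vectors. For a matrix $Q'$ that depends only on $X_B,V_B$, and for $u,u'\in\{Y,q\}$, (T2) with $\tau=D\log^2D$ gives
$$\|Q'u\|\lesssim\frac{\|Q'\|_F}{\sqrt n}+\sqrt{\frac Dn}\,\|Q'\|,\qquad |u'^\top Q'u|\lesssim\frac{\|Q'\|_F}{\sqrt n}+\frac Dn\|Q'\|.$$
This value of $\tau$ pays for a net in $(g,p,t)$. Lemma 2 and (7) now give the remaining bounds. Finally, (15) follows from (T2) with $\tau=\log^2D$, because $n^{-1/2}\le\delta^2$. ∎

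Given a reference pair, let $\tilde w$ be the projection of $w^\circ$ onto $\ker\Xi^\top$, and let $\tilde r$ be the projection of $r^\circ$ onto $\ker\Psi^\top$. By Lemma 4 and (11), each projection moves its vector by $\tilde O(\delta\omega)$.

**Lemma 5.** *For $g\in\mathcal G$ and every reference pair,*
$$F_g\tilde w=Hw^\circ+\beta(q^\top w^\circ)Y+\tilde O(\delta\omega),\qquad F_g^\top\tilde r=H^\top r^\circ+\beta(Y^\top r^\circ)q+\tilde O(\delta\omega).\tag{16}$$
*For any $w$, put $r=Y-F_gw$ and*
$$\mathcal E=\delta\omega+\|w-\tilde w\|+\|F_g(w-\tilde w)\|+\|r-r^\circ\|.$$
*Then*
$$\|\Lambda\Xi^\top w\|+\beta\,|q^\top(w-w^\circ)|\lesssim\mathcal E,\tag{17}$$
$$\big\|\nabla_gR+\beta\,(Y^\top r)(q^\top w)\,g_S^{-1}\big\|\lesssim\mathcal E^2+\omega^2(s+\beta)D^{-1/2}.\tag{18}$$

*Proof.* The first term of (10) annihilates $\tilde w$. Both $q$ and $w^\circ$ have small projections on the columns of $\Xi$, so
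$$\beta\,|q^\top(\tilde w-w^\circ)|\lesssim\beta\delta^2\omega\lesssim\delta\omega .$$
Lemmas 2 and 4 give $(H_g+E_g)\tilde w=Hw^\circ+\tilde O(\delta\omega)$. This proves the first half of (16). The second half is proved in the same way.

For $z=w-\tilde w$, (10) gives
$$\Psi\Lambda\Xi^\top z+\beta(q^\top z)Y=F_gz-(H_g+E_g)z=\tilde O(\mathcal E).$$
Since $\Xi^\top z=\Xi^\top w$, (11) yields (17).

For a unit vector $p$,
$$-\partial_pR=(\partial_p\beta)(Y^\top r)(q^\top w)+(\Psi^\top r)^\top(\partial_p\Lambda)\Xi^\top w+r^\top(\partial_pH_g)w+r^\top(\partial_pE_g)w.$$
We have $\|r\|+\|w\|\lesssim\omega+\mathcal E$, and we treat the four terms in order.

1. By Lemma 1(ii), replacing $\partial_p\beta$ by $\beta\langle p,g_S^{-1}\rangle$ costs $\tilde O\big(\beta D^{-1/2}(\omega+\mathcal E)^2\big)$.
2. Lemma 1(ii) gives $|\partial_p\beta_A|\le C|\beta_A|$. So this term is at most $C\|\Psi^\top r\|\,\|\Lambda\Xi^\top w\|\lesssim\mathcal E^2$.
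3. Expanding around $(r^\circ,w^\circ)$ and using Lemmas 2 and 4 gives $\tilde O(\omega^2D^{-1/2}+\delta\omega\,\mathcal E+\mathcal E^2)$.
4. Lemma 2 gives $\tilde O\big((s+\beta)D^{-1/2}(\omega+\mathcal E)^2\big)$.

Adding these bounds proves (18). ∎

### B.5 Proof of Proposition A.1

Work up to time $t_0$, or until $\|g-\mathbf 1\|$ reaches $D^{-c_0}$ if that comes first. On this interval $g\in\mathcal G$, $\beta\asymp\sqrt\varepsilon$ and $\omega\asymp1$. Use the reference pair
$$w^\circ(t)=\int_0^te^{-t'K}H^\top Y\,dt',\qquad r^\circ=Y-Hw^\circ.$$
It satisfies $\dot w^\circ=H^\top r^\circ-\lambda w^\circ$. Since $\dot w^\circ\in\mathcal W$, we also have $\dot{\tilde w}=\dot w^\circ+\tilde O(\delta)$. By (16),
$$Y-F_g\tilde w=\tilde r+d_1,\qquad F_g^\top\tilde r=\lambda\tilde w+\dot{\tilde w}+d_2,\qquad \|d_1\|+\|d_2\|\lesssim\sqrt\varepsilon.$$
Hence $z=w-\tilde w$ starts at zero and solves
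$$\dot z=-(F_g^\top F_g+\lambda I)z+F_g^\top d_1+d_2 .$$
Young's inequality gives
$$\frac d{dt}\|z\|^2\le-\|F_gz\|^2+\frac{\|z\|^2}{t_0}+\|d_1\|^2+t_0\|d_2\|^2.$$
By Gronwall's inequality, $\sup\|z\|^2+\int\|F_gz\|^2dt\lesssim\varepsilon$. Since $r=\tilde r+d_1-F_gz$, we obtain
$$\|w\|\lesssim1,\qquad \int\mathcal E^2\,dt\lesssim\varepsilon.\tag{19}$$
As $\|r\|\le1$, (18) gives $\|\dot g\|\lesssim\sqrt\varepsilon+\mathcal E^2$. Thus $\|g-\mathbf 1\|\lesssim\sqrt\varepsilon$. This is $o(D^{-c_0})$, so the interval is all of $[0,t_0]$.

Now let $\rho=0$. As long as $g\in\mathcal G$, Lemma 3(v) gives $\dot R\le-\|F_g^\top r\|^2\le-cR$. Also $\|\dot w\|\le D^C\|r\|$ and $\|\dot g\|\le D^C\|r\|\|w\|$. The total movement after time $t_0/2$ is therefore at most $D^Ce^{-ct_0}$, and $g$ never leaves $\mathcal G$. ∎

### B.6 Proof of Proposition A.2

Since $\rho>0$, either $\lambda>0$ or $\gamma<1$. In both cases $R$ is uniformly strongly convex in $w$ for $g\in\mathcal G$, by Lemma 3(v). Put
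$$J(g)=\min_wR(g,w),\qquad \Delta=R-J .$$

**The slow manifold.** Define
$$\theta=\beta^2\rho_nG_n,\qquad a=\frac1{1+\theta},\qquad b=\beta\rho_na,\qquad w^\circ=aw_1+bw_2,\qquad r^\circ=aY-Hw^\circ .$$
This is a reference pair, and $H^\top r^\circ+bq=\lambda w^\circ$. By Lemma 1(ii) and (14),
$$\theta=(1+o(1))\,\theta_0\prod_{j\in S}g_j^2.\tag{20}$$
By (15),
$$Y^\top r^\circ=a\rho_n+\tilde O(\delta^2\omega),\qquad q^\top w^\circ=bG_n+\tilde O(\delta^2\omega).$$
Note that $\beta bG_n=1-a$. Therefore (12) and (16) give
$$Y-F_g\tilde w=\tilde r+d_1,\qquad F_g^\top\tilde r=\lambda\tilde w+d_2,\qquad \|d_1\|+\|d_2\|\lesssim\delta\omega.$$
For $w=\tilde w+z$ it follows that
$$R(g,w)-R(g,\tilde w)=\tfrac12\big(\|F_gz\|^2+\lambda\|z\|^2\big)-\langle d_1,F_gz\rangle-\langle d_2,z\rangle.$$
The left side is at most $\Delta$. By strong convexity, the right side is at least $c(\|z\|^2+\|F_gz\|^2)-\tilde O(\delta^2\omega^2)$. Also,
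$$\|r^\circ\|^2+\lambda\|w^\circ\|^2=a\,Y^\top r^\circ+b\,q^\top w^\circ=a\rho_n+o(1).$$
We conclude that
$$\mathcal E^2\lesssim\delta^2\omega^2+\Delta,\qquad 2J=\frac{\rho_n}{1+\theta}+o(1).\tag{21}$$

**The gradient near the slow manifold.** Put
$$P=\frac{\rho_n\theta}{(1+\theta)^2}\asymp\beta^2\omega^4,\qquad \upsilon=\frac Ps.$$
Since $\beta\omega\le\min(1,\beta)\le\beta^{1/k}$, we have
$$\upsilon\le C\beta\omega/s\le C\varepsilon^{1/(2k)}\le C\kappa.$$
Suppose that $\Delta\le K_0\upsilon^2$ for a fixed constant $K_0$. Then
$$\mathcal E\lesssim\delta\omega+\upsilon\lesssim\omega.\tag{22}$$
Hence $\beta(Y^\top r)(q^\top w)=P+\tilde O(\beta\omega\,\mathcal E)$. By (7) and (12), the relative error satisfies
$$\frac{\beta\omega\,\mathcal E}{P}\lesssim\frac{\delta(1+\beta)^2}\beta+\frac{\beta\omega}s\lesssim\kappa.$$

By (21) and (7), the right side of (18) is $\tilde O\big(\Delta+\omega^2(s+\beta)D^{-1/2}\big)$. Moreover,
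$$\frac{\omega^2(s+\beta)D^{-1/2}}{P/s^2}\asymp D^{-1/2}\Big(s^3+s^2\beta+\frac{s^3}{\beta^2}+\frac{s^2}\beta\Big)\le CD^{3c_0}\eta\le C\kappa.$$
Here $s^3\le D^{3c_0}/\varepsilon$ by the definition of $\mathcal G$. The other three terms are $O(1/\varepsilon)$ by (8) and $\beta\asymp\sqrt\varepsilon s^k$. We have shown that $\Delta\le K_0\upsilon^2$ implies
$$\|\nabla_gR+Pg_S^{-1}\|\lesssim\kappa\upsilon,\qquad \|\nabla_{g_B}R\|\lesssim\Delta+\kappa P/s^2.\tag{23}$$
Taking $w$ to be the minimizer shows that $\nabla J$ satisfies the first bound everywhere on $\mathcal G$.

**The readout keeps up.** While $g\in\mathcal G$, strong convexity gives
$$\dot\Delta=-\|\nabla_wR\|^2+\langle\nabla J-\nabla_gR,\nabla_gR\rangle\le-c_1\Delta+\tfrac14\|\nabla J\|^2\le-c_1\Delta+C_1\upsilon^2.\tag{24}$$
On $[0,t_0]$ we have $\upsilon\asymp\varepsilon$ by Proposition A.1. Therefore
$$2\Delta(t)\le e^{-c_1t}+C\varepsilon^2\qquad(t\le t_0),\tag{25}$$
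and $\Delta(t_0)\le C_2\upsilon^2$.

Choose $K_0=\max(2C_2,\,4C_1/c_1)$. The function $\log\upsilon$ is $O(1)$-Lipschitz on $\mathcal G$. As long as $\Delta\le K_0\upsilon^2$, (23) gives $\|\dot g\|\asymp\upsilon=o(1)$, and hence
$$\frac d{dt}\frac\Delta{\upsilon^2}\le-\frac{c_1}2\,\frac\Delta{\upsilon^2}+C_1.$$
The right side is negative when $\Delta/\upsilon^2$ is near $K_0$. So $\Delta\le K_0\upsilon^2$, and with it (22) and (23), holds from $t_0$ until $g$ leaves $\mathcal G$.

**The irrelevant gates stay still.** On this interval, (23) shows that the inner product in (24) is $\tilde O(\kappa)\|\dot g\|^2$. Since $\int\|\dot g\|^2dt\le1/2$, integration gives
$$\int\Delta\,dt\lesssim\varepsilon^2+\kappa .$$
For $j\in S$ we have $P/s^2\le C\,\frac d{dt}\log g_j$, so $\int P/s^2\,dt\le C\log D$. The second bound in (23) and Proposition A.1 now give $\|g_B-\mathbf 1\|\lesssim\kappa$. This is $o(D^{-c_0})$.

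**The relevant gates.** Put $\Gamma(t)=1+2\int_{t_0}^tP\,dt'$. By (23), $g_j^2=(1+o(1))\Gamma$ for every $j\in S$. By (20),
$$\dot\Gamma=(1+o(1))\,\frac{2\rho\,\theta_0\Gamma^k}{(1+\theta_0\Gamma^k)^2}.$$
Separating variables gives (9), because $T_*=1/(2(k-1)\rho\theta_0)$. The formula for $R$ follows from (21) and $\Delta=o(1)$.

The only remaining way to leave $\mathcal G$ is through $s=D^{c_0}\varepsilon^{-1/(k+1)}$. By (9), this takes time at least $cD^{(2k+2)c_0}/\varepsilon$, which exceeds $D^{c_0}T_*$. ∎

### B.7 Proof of Theorem 1

**Training loss.** For $\rho>0$ and $t\le t_0$, part (A) follows from $L_{\rm tr}\le2R$, (21) and (25). It extends to later times because $R$ decreases. For $\rho=0$, the claims on the training loss and the gates are in Proposition A.1.

**Gates and test loss on the plateau.** Let $\rho>0$ and $t_0\le t\le(1-\zeta)T_*$. Then (9) shows that $\Gamma$ is bounded and that $\Gamma^{1-k}=1-t/T_*+o(1)$. Together with Proposition A.1, this gives the formula for the gates.

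At all the times considered in (B) and (D), we have $\beta=O(\sqrt\varepsilon)$ and $\|w\|\lesssim1$. Thus $\hat f(S)=\beta\,q^\top w=o(1)$, and
$$L_{\rm te}\ge(1-\hat f(S))^2=1-o(1).$$

**Chance accuracy.** Let $f_0=\bar M[h]w_1$. It depends on the test input only through $x_B$. We claim that
$$\|f-f_0\|_2\lesssim D^{-c_0}\tag{26}$$
at the times $t\ge t_0$ considered in (B) and (D). By (17) and Lemma 2,
$$\|f-f_0\|_2\lesssim\mathcal E+\beta+D^{-c_0}+\|w^\circ-w_1\|.$$
In case (B), use the reference pair of B.6. Then $\mathcal E\lesssim\sqrt\varepsilon$ by (22), and $\|w^\circ-w_1\|\lesssim\sqrt\varepsilon$.

In case (D), use the pair of B.5. By (19), there is a time in $[t_0/2,t_0]$ at which $\mathcal E\lesssim\sqrt\varepsilon$. At that time $\|w^\circ-w_1\|\le Ce^{-ct_0}$, because $HH^\top\succeq cI$. Afterwards $f$ changes by less than any power of $1/D$. This proves (26).

It remains to show that $f_0$ is rarely close to zero. Write
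$$f_0(x)=\sum_iy_i\,u_i(x),\qquad u(x)=HK^+\mathbf h(x)/\sqrt n .$$
Lemma 3(iv) and (v) give $\|HK^+\|\le C$ and $\|HK^+\|_F^2\ge cn$. By Lemma 3(i) and (iii), $\|u(x)\|\ge c$ for all but an $o(1)$ fraction of inputs. By Lemma 3(ii), $\mathbb E_x\sum_iu_i(x)^4\le C/n$. So $\max_i|u_i(x)|\le n^{-1/8}$ for all but an $o(1)$ fraction of inputs.

The labels are uniform signs, independent of the function $u$. Apply the Berry–Esseen theorem in the labels, and then Markov's inequality. This gives
$$\Pr\nolimits_x\big(|f_0(x)|\le D^{-c_0/2}\big)=o(1).$$
By (26), $f$ and $f_0$ have the same nonzero sign on all but an $o(1)$ fraction of inputs. Since $\chi_S(x)$ is a uniform sign independent of $f_0(x)$, we get $\mathcal A_{\rm te}=\frac12+o(1)$. This completes (B) and (D).

**Generalization.** Let $(1+\zeta)T_*\le t\le D^{c_0}T_*$. The first term in the bracket of (9) is at most $T_*$, so $\Gamma+\varepsilon\Gamma^{k+1}\ge c/\varepsilon$. Hence
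$$\Gamma\ge c\,\varepsilon^{-2/(k+1)},\qquad \omega^2\le C\varepsilon^{(k-1)/(k+1)}.$$
Recall that $\beta\,q^\top w^\circ=1-a+\tilde O(\delta\omega)$ and $a=O(\omega^2)$. By (17), (22) and Lemma 2,
$$\|f-\chi_S\|_2\le\|\Lambda\Xi^\top w\|+|1-\beta\,q^\top w|+\|\bar M[h_g+\pi_g]\|\,\|w\|\lesssim\omega.$$
This is the bound in (C).

**Permanence.** Suppose that $\lambda>0$ and that $\sigma$ is bounded and monotone. By Proposition A.2 and the monotonicity of $R$, there is a deterministic $b_D\to0$ such that $\|w\|\le b_D$ and $L_{\rm tr}\le b_D$ for all $t\ge(1+\zeta)T_*$.

It suffices to show that the empirical and population means of $\min(1,|f-y|)$ differ by $o(1)$, uniformly over $g\in\mathbb R^D$ and $\|w\|\le b_D$. By symmetrization, we need only bound the corresponding Rademacher average, given $X$ and $V$.

Cut the real line into $O(n)$ intervals on each of which $\sigma$ varies by at most $1/n$. The $nm$ training preactivations are linear in $g$, so these cuts divide $\mathbb R^D$ into $e^{O(D\log D)}$ cells. For fixed $w$, every $f(x_i)$ varies by $o(1)$ within a cell.

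For one $g$ in each cell, the contraction inequality bounds the Rademacher average over $w$ by $Cb_D\sqrt{m/n}$. By the bounded differences inequality, taking the maximum over cells adds at most $C\sqrt{D\log D/n}$. Both terms tend to zero, which completes the proof. ∎
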